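# How Few Entries Does Variational Biclustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Li (2021) analysed the mean-field variational estimator of an $m_1\times m_2$ biclustering model whose entries are observed with probability $p$. For $m_1\ge m_2$ they require $p\gtrsim(\log m_1)/m_2$, and they argue that this is nearly optimal. We show that for tall matrices the requirement can be lowered by a polynomial factor for everything except the row labels.

We treat binary responses with fixed parameters and known numbers $J_1,J_2\ge2$ of row and column classes, in the regime $p=O(1/m_2)$ and $\log m_1=O(m_2)$. The block parameters can be estimated consistently in every identifiable model if and only if
$$p\gg\max\big\{(m_1m_2)^{-1/2},\ m_2^{-1}m_1^{-1/(2J_1-1)}\big\}.$$
The unmodified variational estimator meets this bound up to a factor $\sqrt{\log m_2}$ in the first term. In each model it also attains the information-theoretic threshold for exact recovery of the column labels, including the constant.

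Coordinate ascent does not share this improvement. In a checkerboard model, for $p$ between the exact recovery threshold and a small multiple of $1/m_2$, it never corrects even a single wrong label, although it starts at the true parameters.

## 1. Introduction

Many two-mode data sets are tall and almost empty. An online shop has far more visitors than products, and most visitors rate nothing. A question bank is used by many learners, each of whom answers a few items. Nobody expects to classify a visitor from one rating. The realistic aim is to classify the products and to learn what types of visitors exist.

Biclustering models describe such data through latent row and column classes, and they are usually fitted by variational inference (VI). Fang and Li (2021, Theorem 5) give consistency of the variational estimator when every row and column has at least logarithmically many observations. They regard this as nearly optimal by comparison with Gao et al. (2016). However, the lower bound of Gao et al. concerns the whole $m_1\times m_2$ mean matrix, which cannot be estimated without the row labels. It does not limit estimation of the column labels or the block parameters.

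In this paper we find the limits for these two targets with binary responses. Rows with one or two observations classify the columns. The parameters may require rows with as many as $2J_1-1$ observations, but any diverging number of those is enough. For example, if $J_1=2$ and $m_1=m_2^3$, the variational estimator works once $p\gg m_2^{-2}\sqrt{\log m_2}$, instead of $m_2^{-1}\log m_2$. Near this rate there are far fewer observations than rows. We then show that the local guarantee of Fang and Li for coordinate ascent variational inference (CAVI) does not extend to such rates.

Section 2 sets up the model. Section 3 states the upper and lower bounds and compares them with earlier work. Section 4 treats CAVI, Section 5 works out an example, and Section 6 concludes. All proofs are in the appendix.

**Notation.** Let $[m]=\{1,\dots,m\}$. We write $a\gg b$ if $a/b\to\infty$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $m_1,m_2,p$. "With high probability" means with probability tending to one. The symbols $H$, KL, TV and $d_H$ denote entropy, Kullback–Leibler divergence, total variation distance and Hamming distance.

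## 2. Preliminary

The row labels $z_i\sim\pi_1$ on $[J_1]$ and the column labels $w_j\sim\pi_2$ on $[J_2]$ are independent. Given the labels, the $Y_{ij}\in\{0,1\}$ are independent with mass function $f(\cdot\mid\theta_{z_iw_j})$, where $f(y\mid x)=x^y(1-x)^{1-y}$. Each entry is observed independently with probability $p$, and $S_i$ is the set of columns observed in row $i$. Stars mark true values. Put
$$\eta=(\theta,\pi_1),\qquad d=pm_2,\qquad \lambda=m_1m_2p^2 .$$
Thus $d$ is the mean number of observations in a row.

**The variational estimator.** For probability vectors $\phi_{1i}$ and $\phi_{2j}$, the evidence lower bound is
$$\mathrm{ELBO}=\sum_i\sum_{j\in S_i}\sum_{k,l}\phi_{1i}[k]\phi_{2j}[l]\log f(Y_{ij}\mid\theta_{kl})-\sum_i\mathrm{KL}(\phi_{1i}\|\pi_1)-\sum_j\mathrm{KL}(\phi_{2j}\|\pi_2).$$
The variational estimator $(\hat\eta,\hat\pi_2,\hat\phi_1,\hat\phi_2)$ is any global maximizer, with parameters restricted as in Assumption A2 below. We write $\hat q=\bigotimes_j\hat\phi_{2j}$.

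**Summing out the row labels.** Let $\nu_\eta=\sum_k\pi_1[k]\delta_{\theta_{k\cdot}}$, a probability measure on $\mathbb R^{J_2}$. A row observed in $n$ columns with labels $v\in[J_2]^n$ has response law
$$P_\eta(y\mid v)=\int\prod_{a=1}^n f(y_a\mid x_{v_a})\,d\nu_\eta(x).$$
Given the column labels, the log-likelihood is
$$\ell(\eta,w)=\sum_i\log P_\eta(Y_{i,S_i}\mid w_{S_i}).$$
We write $\mu_l=\int x_l\,d\nu_\eta$ and $Q_{ll'}=\int x_lx_{l'}\,d\nu_\eta$. Let $\Delta_n(\eta)$ be the largest absolute difference between corresponding moments of $\nu_\eta$ and $\nu_{\eta^*}$ of total degree at most $n$.

## 3. Sampling Thresholds for the Variational Estimator

**Assumption A1.** The rows of $\theta^*$ are distinct, and so are its columns.

**Assumption A2.** The numbers $J_1,J_2\ge2$ are fixed and known. The parameter space is given by $\theta_{kl}\in[\xi,1-\xi]$ and $\pi_1[k],\pi_2[l]\ge\gamma$, where $0<\xi<1/2$ and $0<\gamma<1/\max(J_1,J_2)$. The true parameter is a fixed point of this space.

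These are the conditions of Fang and Li, specialized to binary data. We write $\mathcal E$ for the resulting set of values of $\eta$, and $B=\log\{(1-\xi)/\xi\}$.

**Assumption A3.** We have $m_1,m_2\to\infty$, $\log m_1=O(m_2)$, and $0<d\le\bar d$ for a constant $\bar d$.

Under A3 a positive fraction of the rows is empty, so the row labels cannot be estimated consistently. We allow $d\to0$.

Two quantities govern the results. The first is the *order* $r$ of the model. It is the least $n$ such that $\eta\in\mathcal E$ and $\Delta_n(\eta)=0$ imply $\nu_\eta=\nu_{\eta^*}$. By A1, equality of these measures means equality of the parameters up to a permutation of the row classes, and $\|\eta-\eta^*\|$ is always minimized over such permutations. We call $\eta^*$ *regular* if the map from $\eta$ to its moments of degree at most $r$ has injective derivative at $\eta^*$.

**Proposition 1.** *Under A1–A2, $r\le2J_1-1$. Suppose also that $\eta^*$ is interior to $\mathcal E$. Then $r=3$ if the rows of $\theta^*$ are affinely independent, and $r=2J_1-1$ if they lie on a line. In both cases $\eta^*$ is regular.*

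The second quantity is the information about one column label. For $l\ne l'$ let
$$D_{ll'}(u)=\sum_{n\ge0}\frac{e^{-d}d^n}{n!}\,\mathbb E_{v\sim(\pi_2^*)^{\otimes n}}\Big[1-\sum_yP_{\eta^*}(y\mid l,v)^{1-u}P_{\eta^*}(y\mid l',v)^{u}\Big],\tag{1}$$
$$\Lambda_{ll'}=m_1p\max_{0\le u\le1}D_{ll'}(u),\qquad\Lambda=\min_{l\neq l'}\Lambda_{ll'}.$$
Call $l,l'$ *tied* if $\mu_l^*=\mu_{l'}^*$. Put $s_{ll'}=\lambda$ for a tied pair and $s_{ll'}=m_1p$ otherwise. Lemma 1 shows that $\Lambda_{ll'}\asymp s_{ll'}$. In particular, $\lambda\lesssim\Lambda\lesssim m_1p$.

### 3.1. Theoretical Results

**Classification consistency.** The variational estimator does not know the parameters. Its threshold is nevertheless that of the best procedure which does.

**Theorem 1.** *Assume A1–A3 and fix $\epsilon>0$.*

*(a) If $\Lambda\ge(1+\epsilon)\log m_2$, then, after a permutation of the fitted column classes,*
$$\hat q(w^*)=1-o_P(1),\qquad \ell(\hat\eta,w^*)\ge\max_{\eta\in\mathcal E}\ell(\eta,w^*)-o_P(1),\qquad \|\hat\pi_2-\pi_2^*\|=O_P(m_2^{-1/2}).$$

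*(b) If $\Lambda\le(1-\epsilon)\log m_2$, then every estimator, even one given the true parameters, recovers $w^*$ up to permutation with probability tending to zero.*

The middle assertion of (a) says that $\hat\eta$ nearly maximizes the exact likelihood of an oracle who knows the column labels.

**Parameter consistency.** The expected number of rows with at least $r$ observations is of order $m_1d^r$. This is the effective sample size.

**Theorem 2.** *Under the conditions and with the permutation of Theorem 1(a), suppose that $m_1d^r\to\infty$. Then $\|\hat\eta-\eta^*\|=o_P(1)$. If $\eta^*$ is regular, then*
$$\|\hat\eta-\eta^*\|^2=O_P\Big(\frac1{m_1(pm_2)^r}\Big).$$

For comparison, the bound in Theorem 5 of Fang and Li contains a term of order $1/(pm_2)$, which does not vanish under A3.

**Lower bounds for parameter estimation.** The condition in Theorem 2 is necessary, and in both cases of Proposition 1 the rate is optimal.

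**Theorem 3.** *Assume A1–A3, and allow the estimator to know $w^*$.*

*(a) If $m_1d^r\not\to\infty$, there is a fixed $\eta'\in\mathcal E$ such that no estimator is consistent at both $\eta^*$ and $\eta'$.*

*(b) Let $\eta^*$ be interior, with affinely independent or collinear rows, and let $m_1d^r\to\infty$. There are alternatives $\eta'\to\eta^*$ such that every estimator has squared error at least $c/(m_1d^r)$, with probability at least $c$, under one of $\eta^*,\eta'$.*

We next ask for consistency of $\theta$ alone, with the labels unknown and not required.

**Theorem 4.** *Assume A3. There is an estimator of $\theta^*$ that is consistent, up to row and column permutations, in every model satisfying A1–A2 if and only if*
$$p\gg(m_1m_2)^{-1/2}\qquad\text{and}\qquad p\gg m_2^{-1}m_1^{-1/(2J_1-1)}.\tag{2}$$
*The variational estimator has this property if the first condition is strengthened to $p\gg\sqrt{\log m_2/(m_1m_2)}$.*

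Suppose $m_1\ge m_2^{\alpha}$ for some fixed $\alpha>(2J_1-1)/(2J_1-3)$. Then the second condition in (2) implies the strengthened first one. For such shapes the variational estimator is consistent in all models exactly when any estimator is.

**Connection to the literature.** Earlier consistency results for VI in block models assume diverging degrees in every mode. These include Bickel et al. (2013), Brault et al. (2020), Mariadassou and Tabouy (2020), and Zhao et al. (2024). The algorithmic guarantees of Zhang and Zhou (2020) and Liu et al. (2026) also assume diverging degrees.

The scale $(m_1m_2)^{-1/2}$ for clustering one side of a bipartite graph is due to Feldman et al. (2015) and Florescu and Perkins (2016). The latter use vertices of degree two. Cai et al. (2021), Ndaoud et al. (2022), and Braun and Tyagi (2023) obtain exact recovery by spectral and iterative methods on a Gram matrix with its diagonal removed. Their conditions involve unspecified constants or additional logarithms. In our model, Theorem 1 gives the constant, with no rank or symmetry assumption, and shows that the ordinary ELBO attains it.

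Quantity (1) is the Chernoff–Hellinger divergence of Abbe and Sandon (2015), applied to the labelled hypergraph whose edges are the rows. Labelled and hypergraph versions appear in Yun and Proutiere (2016) and Dumitriu and Wang (2023).

The numbers $2J_1-1$ and $3$ in Proposition 1 are known from mixture identifiability (Teicher, 1963; Vandermeulen and Scott, 2019), and we prove the proposition only for completeness. The closest precedent for (2) is Rabani et al. (2014). They learn a mixture of $k$ topics from many documents of length at most two and a few of length $2k-1$. Our contribution is the exact sampling condition for biclustering, together with the proof that the mean-field objective makes use of the rare long rows.

## 4. Convergence of the Variational Algorithm

One sweep of CAVI maximizes the ELBO over $\phi_1$, then over $\phi_2$, and then over the parameters in the space of A2. This is the order in Theorem 7 of Fang and Li. That theorem gives consistency with full data from good initial parameters and column labels.

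We start at the true parameters, with $\phi_{2j}$ equal to the point mass at a label $w_j^0$. Let
$$\kappa=\min_{l\ne l'}\sum_k\pi_1^*[k](\theta^*_{kl}-\theta^*_{kl'})^2>0 .$$
Call $w^0$ *$\epsilon_0$-admissible* if
$$\max_j|\mu^*_{w_j^0}-\mu^*_{w_j^*}|\le\frac{\kappa}{4B}\qquad\text{and}\qquad\sum_{j:\,w_j^0\ne w_j^*}s_{w_j^*w_j^0}\le\epsilon_0m_2\lambda .$$
For instance, any set of at most $\epsilon_0m_2$ mistakes between tied classes is admissible.

The *checkerboard model*, an example used by Fang and Li, has uniform class weights and
$$\theta^*=\begin{pmatrix}0.7&0.3\\0.3&0.7\end{pmatrix}.$$
For this model we take $\xi<0.3$.

**Theorem 5.** *Assume A1–A3. There are constants $\epsilon_0,d_0,c>0$ such that, if $\lambda\ge\log m_2$ and $d\le d_0$, the following hold with high probability.*

*(a) For every $\epsilon_0$-admissible $w^0$, every column $j$ and every sweep $t$,*
$$\phi_{2j}^{(t)}[w_j^0]\ge1-J_2e^{-\kappa m_1p/4}.$$

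*(b) In the checkerboard model, let $w^0$ be $w^*$ with its first $\lfloor\epsilon_0m_2\rfloor$ labels flipped. Then every limit point of the iterates $\eta^{(t)}$ is at distance at least $c$ from every relabelling of $\eta^*$.*

The cause is self-reinforcement. A row with one observation fits its membership to the current label of its only column, and then supports that label in the column update. Such rows outnumber the others in a column by a factor of about $1/d$. Feedback of this kind is a known weakness of naive mean field (see Ghorbani et al., 2019). Here it freezes the algorithm even at rates where the global maximizer recovers every column label.

**Technical challenges.** The ELBO sums about $m_1d$ observations, while the information that identifies $\eta$ may diverge arbitrarily slowly. We therefore have to control the cost of the mean-field approximation to within a constant. In addition, rows with one observation say nothing about a tied pair at the true parameter. They are so numerous, however, that a small error in the fitted means could outweigh the informative rows.

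## 5. A Worked Example

Take the checkerboard model with $m_1=m_2^\alpha$, $\alpha>1$, and $d\to0$. The two column classes are tied, and $r=3$. Two responses in one row have correlation $\pm0.16$, so (1) gives
$$\Lambda\sim\big(1-\sqrt{1-0.16^2}\big)\lambda .$$
Let $p_c$ solve $(1-\sqrt{1-0.16^2})\lambda=\log m_2$, so that $p_c\approx8.81\,m_2^{-(1+\alpha)/2}\sqrt{\log m_2}$.

| Statement | Observation rate |
|---|---|
| Guarantee of Fang and Li | $p\gtrsim m_2^{-1}\log m_2$ |
| No method recovers all column labels | $p\le(1-\epsilon)p_c$ |
| VI recovers all column labels | $p\ge(1+\epsilon)p_c$ |
| VI also estimates $\eta^*$ consistently | in addition, $p\gg m_2^{-1-\alpha/3}$ |
| CAVI retains a single wrong label forever | $p_c\le p\le d_0/m_2$ |

## 6. Conclusion

For tall binary matrices under A1–A3, variational biclustering needs far fewer entries than are needed to classify the rows. Its global maximizer attains the exact recovery threshold for the columns. Above that threshold it estimates the parameters under the same condition as an oracle who knows the column labels. CAVI can fail until the mean number of observations per row is of constant order.

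We have not determined whether the unmodified estimator needs the factor $\sqrt{\log m_2}$ in Theorem 4 when only $\theta$ is wanted. Our positive results concern global maximizers and make no claim about computation.

## Appendix

### A. Auxiliary Results

Unless stated otherwise, we condition on $w^*$ and assume that its class frequencies are within $m_2^{-1/3}$ of $\pi_2^*$. This holds with high probability. The rows $(S_i,Y_{i,S_i})$ are then i.i.d. Let
$$\mathcal W(\rho)=\{w:d_H(w,w^*)\le\rho m_2\}.$$
We use five elementary facts.

**(F1)** Changing one coordinate of $v$ changes $\log P_\eta(y\mid v)$ by at most $B$.

**(F2)** If $v$ has length $n\ge1$, then $|\log P_\eta(y\mid v)|\le Cn$. Its derivatives in $\eta$ of order $a\ge1$ are bounded by $C_an^a$.

**(F3)** If $v$ has length at most $n$, then $|\log P_\eta(y\mid v)-\log P_{\eta^*}(y\mid v)|\le C_n\Delta_n(\eta)$. Indeed, these probabilities are at least $\xi^n$ and are linear in the moments. Conversely, each moment of degree at most $n$ is the probability of an event, so
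$$\max_{v\in[J_2]^n}\mathrm{TV}\big(P_\eta(\cdot\mid v),P_{\eta^*}(\cdot\mid v)\big)\ge\Delta_n(\eta).$$

**(F4)** Let $N_j^{(n)}$ count the rows with $j\in S_i$ and $|S_i|>n$. It is binomial with mean at most $m_1pd^n/n!$. A binomial variable satisfies $P(X\ge x)\le(e\,\mathbb EX/x)^x$. Hence, for each $c>0$ there is $C$ such that $\max_jN_j^{(n)}\le x$ with high probability whenever $x\ge\max\{c\log m_2,\,Cm_1pd^n/n!\}$.

**(F5)** Let $N_j^\circ$ count the rows with $S_i=\{j\}$, and let $\bar Y_j$ be their mean response. By Hoeffding's inequality, with high probability $N_j^\circ(\bar Y_j-\mu^*_{w_j^*})^2\le\log m_2$ for all $j$.

For the first lemma, fix a column $j$ and a set $A\not\ni j$ of columns with known labels and class sizes $(1+o(1))m_2\pi_2^*$. From one row, record nothing if $j\notin S_i$, and otherwise record its observed positions and responses in $A\cup\{j\}$. Let $\mathsf P_l$ be the law of this record when $w_j=l$.

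**Lemma 1.** *We have $\Lambda_{ll'}\asymp s_{ll'}$ and*
$$\min_{0\le u\le1}\Big(\sum\mathsf P_l^{1-u}\mathsf P_{l'}^u\Big)^{m_1}=\exp\{-(1+o(1))\Lambda_{ll'}\}.$$

*Proof.* The brackets in (1) lie in $[0,1]$. For an untied pair, the term $n=0$ is bounded below at $u=1/2$. For a tied pair it vanishes, so $D_{ll'}\le d$. By A1,
$$Q^*_{ll}-2Q^*_{ll'}+Q^*_{l'l'}\ge\kappa>0,\tag{3}$$
so rows $l$ and $l'$ of $Q^*$ differ. The term $n=1$ is therefore at least $cd$ at $u=1/2$. This proves the first claim.

Next, $\sum\mathsf P_l^{1-u}\mathsf P_{l'}^u=1-p\tilde D(u)$, where $\tilde D$ is (1) with binomial instead of Poisson numbers of entries from each class. For each fixed vector of these numbers, the ratio of the two probabilities tends to one. Under either law, more than $n$ entries occur with probability at most $d^{n+1}/(n+1)!$. Hence, uniformly in $u$,
$$|\tilde D(u)-D_{ll'}(u)|\le o(1)D_{ll'}(u)+2d\,\bar d^{\,n}/(n+1)!.$$
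The claim follows because $\max_uD_{ll'}\ge cd$, $n$ is arbitrary, and $p\to0$. ∎

The next lemma is a one-mode version of the comparison between the ELBO and the complete likelihood used by Bickel et al. (2013). Write $\pi_2(w)=\prod_j\pi_2[w_j]$ and
$$G^*=\max_{\eta,\pi_2,w}\{\ell(\eta,w)+\log\pi_2(w)\}.$$

**Lemma 2.** *With $q=\bigotimes_j\phi_{2j}$,*
$$\mathrm{ELBO}\le\mathbb E_q[\ell(\eta,w)+\log\pi_2(w)]+H(q)\le\mathbb E_q\,\ell(\eta,w).$$
*The first inequality is an equality if $q$ is a point mass and $\phi_1$ is optimal. In particular, the maximum of the ELBO is at least $G^*$.*

*Proof.* For fixed $w$, Jensen's inequality gives
$$\sum_k\phi_{1i}[k]\sum_{j\in S_i}\log f(Y_{ij}\mid\theta_{kw_j})-\mathrm{KL}(\phi_{1i}\|\pi_1)\le\log P_\eta(Y_{i,S_i}\mid w_{S_i}).$$
Equality holds when $\phi_{1i}$ is the posterior of $z_i$ given $w$. Sum over $i$ and average over $q$. The second inequality is the nonnegativity of $\mathrm{KL}(q\|\pi_2^{\otimes m_2})$. ∎

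Let $h^2(\eta,w)$ be one minus the Hellinger affinity between the laws of one row under $(\eta,w)$ and $(\eta^*,w^*)$.

**Lemma 3.**

*(a) With high probability, $\ell(\eta,w)-\ell(\eta^*,w^*)\le-2m_1h^2(\eta,w)+Cm_2$ for all $\eta\in\mathcal E$ and all $w$.*

*(b) For fixed $n$ and all $w\in\mathcal W(\gamma/4)$, $h^2(\eta,w)\ge c_nd^n\Delta_n(\eta)^2$.*

*(c) For fixed $\rho>0$, if no relabelling of $w$ lies in $\mathcal W(\rho)$, then $m_1h^2(\eta,w)\ge c_\rho m_2\Lambda$.*

*Proof.* (a) For fixed $(\eta,w)$,
$$\mathbb E\exp\{\tfrac12(\ell(\eta,w)-\ell(\eta^*,w^*))\}\le e^{-m_1h^2(\eta,w)}.$$
By (F2), both $\ell$ and $m_1h^2$ are $Cm_1m_2$-Lipschitz in $\eta$. Take a net of $\mathcal E$ with mesh $1/(m_1m_2)$. By A3 there are at most $e^{Cm_2}$ pairs of a net point and a labelling. Markov's inequality and a union bound give the claim.

(b) Each set of $n$ columns equals $S_i$ with probability at least $cp^n$. Therefore
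$$h^2(\eta,w)\ge c_np^n\sum_{\mathbf j}\mathrm{TV}^2\big(P_\eta(\cdot\mid w_{\mathbf j}),P_{\eta^*}(\cdot\mid w^*_{\mathbf j})\big),\tag{4}$$
where $\mathbf j$ ranges over $n$-tuples of distinct columns. Every class contains at least $\gamma m_2/4$ correctly labelled columns. Restrict the sum to these and use (F3).

(c) Let $R_{al}$ be the fraction of columns with $w_j=a$ and $w_j^*=l$. Taking $n=1$ and $n=2$ in (4) gives
$$m_1h^2\ge c\,m_2m_1p\sum R_{al}(\mu_a-\mu_l^*)^2,$$
$$m_1h^2\ge c\,m_2\lambda\Big[\sum R_{al}R_{a'l'}(Q_{aa'}-Q^*_{ll'})^2-\frac1{m_2}\Big].$$
Consider the compact set of nonnegative matrices $R$ with total mass one, column sums at least $\gamma/2$, and mass at most $1-\rho$ on every permutation. Each such $R$ has a row with two positive entries, say in columns $l$ and $l'$.

If the second sum vanished, rows $l$ and $l'$ of $Q^*$ would agree, contradicting (3). If no pair is tied, the first sum is also positive. By compactness these lower bounds are uniform in $(R,\eta)$. Use the second bound when some pair is tied, so that $\Lambda\asymp\lambda$, and the first otherwise. ∎

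**Lemma 4.** *If $\Lambda\to\infty$, then after a permutation of the fitted column classes, $\mathbb E_{\hat q}\,d_H(w,w^*)=o_P(m_2)$. Moreover, for each fixed $n$, with high probability*
$$\Delta_n(\hat\eta)^2\le\frac{C_n}{m_1p\,d^{\,n-1}}.\tag{5}$$

*Proof.* Lemma 2 gives $\mathbb E_{\hat q}\ell(\hat\eta,w)\ge\ell(\eta^*,w^*)-m_2\log(1/\gamma)$. By Lemma 3(a),
$$\mathbb E_{\hat q}\,m_1h^2(\hat\eta,w)\le Cm_2.\tag{6}$$
Fix $\rho>0$. By (6) and Lemma 3(c), the ball of radius $\rho m_2$ around some relabelling of $w^*$ has $\hat q$-mass at least $1/(2J_2!)$. Under the product measure $\hat q$, the distance to its centre has variance at most $m_2$. By Chebyshev's inequality, the mean distance is at most $2\rho m_2$.

Since $\rho$ is arbitrary, the first claim follows. In particular $\hat q(\mathcal W(\gamma/4))\ge1/2$, and (5) follows from (6) and Lemma 3(b). ∎

### B. Proof of Proposition 1

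Suppose there are polynomials $g_k$ of degree at most $a$ with $g_k(\theta^*_{k'\cdot})=\mathbf 1\{k=k'\}$. Products of affine functions always give $a=J_1-1$. For affinely independent rows we may take $a=1$.

Let $\Delta_{2a+1}(\eta)=0$. Then the $g_k$ are orthogonal and nonzero in $L^2(\nu_\eta)$. This space has dimension at most $J_1$, so they form a basis. The function $(x_l-\theta^*_{kl})g_k$ is orthogonal to every $g_{k'}$, and hence vanishes $\nu_\eta$-almost everywhere. Thus $g_k$ vanishes at all atoms other than $\theta^*_{k\cdot}$, and that point has mass $\int g_k^2\,d\nu_\eta=\pi_1^*[k]$. So $\nu_\eta=\nu_{\eta^*}$ and $r\le2a+1$.

At $\eta^*$, the derivative of $\int(x_l-\theta_{kl}^*)g_k^2\,d\nu_\eta$ in the direction $(\dot\theta,\dot\pi_1)$ is $\pi_1^*[k]\dot\theta_{kl}$. When $\dot\theta=0$, the derivative of $\int g_k\,d\nu_\eta$ is $\dot\pi_1[k]$. Hence the moment map of degree $2a+1$ has injective derivative.

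Finally, take $n$ collinear atoms, with $n=2$ in the affinely independent case and $n=J_1$ in the collinear case. Map their positions on the line and their weights to their moments of degrees $0,\dots,2n-1$ along the line. By the preceding computation, this map has invertible derivative. Varying only the top moment gives a smooth curve $\eta_x$ in $\mathcal E$, for small $|x|$, with
$$\eta_0=\eta^*,\qquad\|\eta_x-\eta^*\|\asymp|x|,\qquad\Delta_{2n-2}(\eta_x)=0.\tag{7}$$
Thus $r\ge2n-1$, which matches $2a+1$ in both cases. ∎

### C. Proof of Theorem 1

**Part (a).** Use the permutation from Lemma 4. Choose $\delta>0$ with $(1-4\delta)(1+\epsilon)>1$. For $l\ne w_j^*$ define the margin
$$M_{jl}(\eta)=\ell(\eta,w^*)-\ell(\eta,w^{*,j\to l}),$$
where $w^{*,j\to l}$ is $w^*$ with its $j$th label replaced by $l$.

*Step 1: fitted and true margins are close.* We claim that with high probability
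$$|M_{jl}(\hat\eta)-M_{jl}(\eta^*)|\le\delta\Lambda_{w_j^*l}\quad\text{for all }j\text{ and }l\ne w_j^*.\tag{8}$$
By (F1) and (F3), for any fixed $n$ the left side is at most
$$C_n\Delta_n(\hat\eta)N_j^{(0)}+2BN_j^{(n)}.\tag{9}$$
Since $m_1p\gtrsim\log m_2$, (F4) gives $\max_jN_j^{(0)}\le Cm_1p$. By passing to subsequences, we may assume that $d$ converges. There are three cases.

- *The limit of $d$ is positive.* Then all $\Lambda_{ll'}\asymp m_1p$. By (F4), a large fixed $n$ makes the second term of (9) an arbitrarily small multiple of $m_1p$. By (5), the first term is $o(m_1p)$.

- *$d\to0$ and the pair is untied.* Take $n=1$. By (5) and (F4), both terms of (9) are $o_P(m_1p)$, uniformly in $j$.

- *$d\to0$ and the pair is tied.* Now $\lambda\gtrsim\log m_2$. Rows with at least two observations contribute at most $C\Delta_2(\hat\eta)N_j^{(1)}+2BN_j^{(2)}$. By (5) and (F4), this is $o_P(\lambda)$, uniformly in $j$.

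It remains to treat rows with one observation in the third case. They contribute zero at $\eta^*$. Write $\mu^*$ for the common true mean of the pair. For any $\mu$,
$$\sum_{i:S_i=\{j\}}\log\frac{f(Y_{ij}\mid\mu)}{f(Y_{ij}\mid\mu^*)}=N_j^\circ\big[(\bar Y_j-\mu^*)(\operatorname{logit}\mu-\operatorname{logit}\mu^*)-\mathrm{KL}(\mu^*\|\mu)\big].$$
By (5), both fitted means are within $C(m_1p)^{-1/2}$ of $\mu^*$. By (F5), these rows therefore contribute $O(\sqrt{\log m_2})=o(\lambda)$ at $\hat\eta$. This proves (8).

*Step 2: simultaneous changes are nearly additive.* For a set $T$ of columns, let $t_i=|S_i\cap T|$ and $I(T)=\sum_it_i\mathbf 1\{t_i\ge2\}$. If $w$ differs from $w^*$ exactly on $T$, then (F1) gives
$$\ell(\eta,w^*)-\ell(\eta,w)\ge\sum_{j\in T}M_{jw_j}(\eta)-2BI(T).\tag{10}$$
Set $u=6B/\delta$. Since $\lambda\lesssim\Lambda$, we can fix $\rho>0$ with $\rho\bar de^u\le1$ and $\rho\lambda e^{2u}\le\Lambda$. For $|T|=t\le\rho m_2$,
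$$\mathbb Ee^{uI(T)}\le\Big(1+\sum_{n\ge2}\frac{(tpe^u)^n}{n!}\Big)^{m_1}\le\exp(m_1t^2p^2e^{2u})\le e^{t\Lambda}.$$
Hence $P(2BI(T)>\delta\Lambda t)\le e^{-2t\Lambda}\le m_2^{-2t}$. By a union bound, with high probability $2BI(T)\le\delta\Lambda|T|$ for all $T$ with $|T|\le\rho m_2$.

*Step 3: the true labelling dominates its neighbourhood.* Put
$$G(w)=\ell(\hat\eta,w)+\log\hat\pi_2(w),\qquad\zeta=\sum_j\sum_{l\ne w_j^*}\exp\{-M_{jl}(\eta^*)+3\delta\Lambda_{w_j^*l}\}.$$
For large $m_2$ we have $\log(1/\gamma)\le\delta\Lambda$. Steps 1 and 2, together with $1+x\le e^x$, then give
$$\sum_{w\in\mathcal W(\rho)}e^{G(w)-G(w^*)}\le e^\zeta.\tag{11}$$
For $u\in[0,1]$ we have $\min(1,x)\le x^u$. Apply this to each term of $\zeta$ and use Lemma 1 with $A=[m_2]\setminus\{j\}$. We obtain
$$\mathbb E\min(1,\zeta)\le J_2m_2e^{-(1-4\delta)\Lambda}\to0 .$$
So $\zeta=o_P(1)$.

*Step 4: conclusion.* Let $b=\hat q(\mathcal W(\rho)^c)$. By Lemma 4 and Hoeffding's inequality under $\hat q$, with high probability $b\le e^{-\rho^2m_2/2}$.

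Let $q'$ be $\hat q$ conditioned on $\mathcal W(\rho)$, and let $g$ be the law on $\mathcal W(\rho)$ proportional to $e^G$. Lemma 2, the chain rule for entropy, (11) and the bound $G\le G^*$ give
$$G^*\le\mathbb E_{\hat q}G+H(\hat q)\le H(b,1-b)+(1-b)\{G(w^*)+\zeta-\mathrm{KL}(q'\|g)\}+b(G^*+m_2\log J_2).$$
Rearranging,
$$\{G^*-G(w^*)\}+\mathrm{KL}(q'\|g)\le\zeta+o(1).$$
Both terms on the left are nonnegative, so both are $o_P(1)$.

Since $g(w^*)\ge e^{-\zeta}$, Pinsker's inequality yields $\hat q(w^*)=1-o_P(1)$. The bound on $G^*-G(w^*)$ shows that $\hat\eta$ maximizes $\ell(\cdot,w^*)$, and $\hat\pi_2$ maximizes $\log\pi_2(w^*)$, each up to $o_P(1)$. If $\tilde\pi_2$ denotes the class frequencies of $w^*$, then unconditionally
$$m_2\mathrm{KL}(\tilde\pi_2\|\hat\pi_2)\le m_2\mathrm{KL}(\tilde\pi_2\|\pi_2^*)+o_P(1)=O_P(1).$$
This gives the last assertion.

**Part (b).** Let $T$ consist of the first $t=\lceil m_2/\log^2m_2\rceil$ columns. Reveal the labels on $A=T^c$, and condition only on these labels. They contain every class with high probability, so recovery up to permutation would give exact recovery on $T$.

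Let $\beta(x)$ be the Bayes error for the label of $j\in T$ from $x$ rows that observe $j$, restricted to $A\cup\{j\}$. This function is nonincreasing. Put $\bar\beta=\mathbb E\beta(N_j^{(0)})$. For a pair $l,l'$ attaining $\Lambda$,
$$\bar\beta\ge\gamma\sum\min(\mathsf P_l^{\otimes m_1},\mathsf P_{l'}^{\otimes m_1}).$$

Let $u$ be the minimizer in Lemma 1. It is interior because the two laws are distinct and have the same support. Under the product of the normalized laws $\mathsf P_l^{1-u}\mathsf P_{l'}^u$, the total log-likelihood ratio $X$ has mean zero. Each summand is bounded by $B$ and is nonzero with probability at most $Cs_{ll'}/m_1$. So $X$ has variance at most $C\Lambda\le C\log m_2$.

We have $\min(P,P')\ge P^{1-u}P'^{\,u}e^{-|\log(P'/P)|}$. Jensen's inequality and Lemma 1 therefore give
$$\bar\beta\ge\gamma\exp\{-(1+o(1))\Lambda-C\sqrt{\log m_2}\},$$
and so $t\bar\beta\to\infty$.

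Call $j\in T$ *clean* if no row observes both $j$ and another column of $T$. Condition also on the observed positions in $T$. Each clean label, together with the rows that observe it, is then independent of everything else. The conditional probability of recovering all labels in $T$ is thus at most
$$\exp\Big\{-\sum_{j\text{ clean}}\beta(N_j^{(0)})\Big\}.$$

The variables $\beta(N_j^{(0)})$, $j\in T$, are i.i.d. in $[0,1]$, so their sum is $(1+o_P(1))t\bar\beta$. Given $N_j^{(0)}$, column $j$ fails to be clean with probability at most $N_j^{(0)}tp$. Since $\beta$ is nonincreasing, $\mathbb E[\beta(N_j^{(0)})N_j^{(0)}]\le\bar\beta m_1p$. The columns that are not clean therefore contribute, in expectation, at most
$$t\bar\beta\cdot\lambda t/m_2=o(t\bar\beta),$$
where we used $\lambda\lesssim\Lambda\le\log m_2$. Hence the sum over clean columns diverges in probability, and the success probability tends to zero. ∎

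### D. Proof of Theorem 2

Write $\ell(\eta,w^*)=\ell_<(\eta)+\ell_\ge(\eta)$, splitting the rows according to whether $|S_i|<r$. Put $m_*=m_1d^r$.

Group the short rows by $v=w^*_{S_i}$. There are boundedly many groups. Given the observed positions, a group of size $N_v$ is an i.i.d. sample from $P_{\eta^*}(\cdot\mid v)$. For every $\eta$, its log-likelihood ratio is at most $N_v\mathrm{KL}(\hat P_v\|P_{\eta^*}(\cdot\mid v))$, where $\hat P_v$ is its empirical law. This is at most Pearson's statistic, whose mean is below $2^r$. Thus
$$\sup_\eta\{\ell_<(\eta)-\ell_<(\eta^*)\}=O_P(1).$$

Let $Z=\ell_\ge-\mathbb E\ell_\ge$. For each $a$,
$$\mathbb E\big[|S_i|^a\mathbf 1\{|S_i|\ge r\}\big]\le\sum_{n\ge r}n^ad^n/n!\le C_ad^r.\tag{12}$$
By (F2), $Z$ and each of its derivatives of fixed order have variance $O(m_*)$, uniformly on $\mathcal E$. Every fixed-order $L^2$ Sobolev norm of $Z$ is therefore $O_P(\sqrt{m_*})$. Sobolev embedding on the convex body $\mathcal E$ gives $\sup_\eta\|\nabla Z\|=O_P(\sqrt{m_*})$.

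Pinsker's inequality and the counting argument of Lemma 3(b) give
$$\mathbb E[\ell_\ge(\eta^*)-\ell_\ge(\eta)]\ge cm_*\Delta_r(\eta)^2.$$
Combining these bounds with Theorem 1(a),
$$cm_*\Delta_r(\hat\eta)^2\le O_P(1)+O_P(\sqrt{m_*})\,\|\hat\eta-\eta^*\|.\tag{13}$$
Since $\mathcal E$ is bounded, $\Delta_r(\hat\eta)=o_P(1)$. Compactness and the definition of $r$ give consistency. At a regular point, $\Delta_r(\eta)\ge c\|\eta-\eta^*\|$ near $\eta^*$, and (13) gives the rate. ∎

### E. Proofs of Theorems 3 and 4

**Theorem 3(a).** By minimality of $r$, some $\eta'\in\mathcal E$ has $\nu_{\eta'}\ne\nu_{\eta^*}$ and $\Delta_{r-1}(\eta')=0$. Take a subsequence along which $m_1d^r$ is bounded. The event that all rows have fewer than $r$ observations has probability at least $(1-d^r)^{m_1}\ge c$. On this event the data have the same law under $\eta^*$ and $\eta'$.

**Theorem 3(b).** Take $\eta'=\eta_x$ from (7), with $x=(m_1d^r)^{-1/2}$. Rows with fewer than $r$ observations have the same law under both parameters. For a row with $n\ge r$ observations, (F2) bounds the absolute log-likelihood ratio by $Cnx$. By Hoeffding's lemma, its KL divergence is at most $Cn^2x^2$. By (12), the total divergence is bounded. Le Cam's two-point inequality gives the claim. ∎

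**Theorem 4, necessity of the second condition.** Choose an interior model with collinear rows that satisfies A1. Take $\eta'=\eta_x$ from (7), with $x\neq0$ small and fixed. It also satisfies A1.

We have $\theta'\ne\theta^*$, because for given atoms the moments of degree at most $J_1-1$ determine the weights. Since $x$ is small, $\theta'$ is not a permuted copy of $\theta^*$ either. The argument for Theorem 3(a) shows that consistency in both models requires $m_1d^{2J_1-1}\to\infty$.

**Necessity of the first condition.** We use the standard second moment method, without conditioning on $w^*$. Take uniform weights and $\theta_{kl}=(1+\delta a_kb_l)/2$. Here each of the vectors $a,b$ has distinct entries in $[-1,1]$ that sum to zero. For small $\delta>0$ this model satisfies A1–A2.

Let $L_\delta$ be its likelihood ratio against the model $\theta\equiv1/2$. With an independent copy $(z',w')$ of the labels, put $U=\sum_ia_{z_i}a_{z_i'}$ and $V=\sum_jb_{w_j}b_{w_j'}$. These are independent and sub-Gaussian, with variance proxies $m_1$ and $m_2$. If $\lambda\delta^4<1$, then
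$$\mathbb E_0L_\delta^2=\mathbb E\prod_{i,j}(1+p\delta^2a_{z_i}a_{z_i'}b_{w_j}b_{w_j'})\le\mathbb Ee^{p\delta^2UV}\le\mathbb Ee^{m_1p^2\delta^4V^2/2}\le(1-\lambda\delta^4)^{-1/2}.$$
Suppose $\lambda$ is bounded along a subsequence. For a small fixed $\delta$, the models with $\delta$ and $\delta/2$ are then within total variation $1/2$ of each other. No estimator is consistent in both.

**Sufficiency.** Under (2), $\Lambda\gtrsim\lambda\to\infty$. Compute the variational estimator on half of the rows, and set $\hat w_j=\arg\max_l\hat\phi_{2j}[l]$. By Lemma 4, $\hat w$ has $o_P(m_2)$ errors after relabelling.

Let $n=2J_1-1$. Among the other rows, take those with exactly $n$ observations, and list the observations of each in random order. For $v\in[J_2]^n$, collect the rows whose estimated column labels read $v$. Their number diverges in probability, because $m_1d^n\to\infty$. Given $\hat w$, they are i.i.d., and each contains a mislabelled column with probability $o_P(1)$. Their empirical response law therefore converges to $P_{\eta^*}(\cdot\mid v)$.

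Choose $\tilde\eta\in\mathcal E$ to minimize the largest total variation distance between $P_\eta(\cdot\mid v)$ and these empirical laws. By (F3), $\Delta_n(\tilde\eta)=o_P(1)$. Proposition 1 and compactness give consistency.

The final assertion of Theorem 4 follows from Theorem 2, since $\Lambda\gtrsim\lambda\gg\log m_2$ and $m_1d^r\gtrsim m_1d^{2J_1-1}$. ∎

### F. Proof of Theorem 5

We may take $\bar d=1$, so the constants $C$ below do not depend on $\epsilon_0$ or $d_0$. Note that $m_1p=\lambda/d\ge(\log m_2)/d_0$. For small $d_0$, facts (F4) and (F5) and a binomial lower tail bound show that, with high probability, for all $j$,
$$N_j^{(0)}\le Cm_1p,\qquad N_j^{(1)}\le C\lambda,\qquad N_j^\circ\ge m_1p/2,\qquad|\bar Y_j-\mu^*_{w_j^*}|\le\sqrt{2d}.\tag{14}$$
We work on this event and on the event of Lemma 3(a).

**Part (a).** Change $w^*$ to $w^0$ one label at a time. At $\eta^*$, a change between tied classes does not affect rows with one observation. By (F1), (14) and admissibility,
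$$\ell(\eta^*,w^0)\ge\ell(\eta^*,w^*)-C\epsilon_0m_2\lambda .$$
After the first row update, the ELBO equals $\ell(\eta^*,w^0)+\log\pi_2^*(w^0)$, and it never decreases. By Lemmas 2 and 3(a), every state from then on satisfies
$$\mathbb E_q\,m_1h^2(\eta,w)\le C(\epsilon_0m_2\lambda+m_2).\tag{15}$$

Put $\omega=J_2e^{-\kappa m_1p/4}$. Assume inductively that $\phi_{2j}[w_j^0]\ge1-\omega$ for all $j$ at the start of a sweep. Admissibility implies $d_H(w^0,w^*)\le\epsilon_0m_2$. For small $\epsilon_0$, Markov's inequality therefore gives $q(\mathcal W(\gamma/4))\ge1/2$. Since $m_1d^2=m_2\lambda$, inequality (15) and Lemma 3(b) give
$$\Delta_2(\eta)^2\le C(\epsilon_0+1/\lambda).\tag{16}$$

Fix $j$, let $l=w_j^0$, and let $l'\ne l$. In the column update, the log-odds of $l$ against $l'$ are
$$\log\frac{\pi_2[l]}{\pi_2[l']}+\sum_{i:\,j\in S_i}\sum_k\phi_{1i}[k]\log\frac{f(Y_{ij}\mid\theta_{kl})}{f(Y_{ij}\mid\theta_{kl'})}.\tag{17}$$
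A row with $S_i=\{j\}$ and response $y$ has just been updated to
$$\phi_{1i}[k]=\pi_1[k]f(y\mid\theta_{kl})/f(y\mid\mu_l)+O(\omega).$$
Its term in (17) is $\psi(y)+O(\omega)$, where $\psi$ is the term obtained by dropping the error and $|\psi|\le B$. By Pinsker's inequality,
$$\sum_yf(y\mid\mu_l)\psi(y)=\sum_k\pi_1[k]\,\mathrm{KL}(\theta_{kl}\|\theta_{kl'})\ge2(Q_{ll}-2Q_{ll'}+Q_{l'l'})\ge2\kappa-8\Delta_2(\eta).$$

By (14) and admissibility, $|\bar Y_j-\mu_l|\le\sqrt{2d}+\kappa/(4B)+\Delta_2(\eta)$. The average term over rows with $S_i=\{j\}$ is thus at least
$$\tfrac32\kappa-(8+2B)\Delta_2(\eta)-2B\sqrt{2d}-O(\omega).$$
By (16), this is at least $\kappa$ when $\epsilon_0$ and $d_0$ are small and $m_2$ is large. Each remaining row contributes at least $-B$. So, for small $d_0$, (17) is at least
$$\kappa m_1p/2-CBd\,m_1p-\log(1/\gamma)\ge\kappa m_1p/4 .$$
This completes the induction.

**Part (b).** Consider a limit point of the states at the ends of sweeps. There $\eta$ maximizes the ELBO given $\phi$. The gain from the next row update is $\sum_i\mathrm{KL}(\phi_{1i}^{\rm old}\|\phi_{1i}^{\rm new})$, which tends to zero. So $\phi_1$ is also optimal at the limit point. The boundary of $\mathcal E$ is at a fixed distance from $\eta^*$, so we may assume that $\eta$ is interior.

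Let $\partial$ denote the derivative at $x=1$ along
$$\theta_{kl}(x)=\mu_l+x(\theta_{kl}-\mu_l),$$
with all other variables fixed. Then $\partial\,\mathrm{ELBO}=0$.

The derivative of $\ell(\eta,w^0)$ is the posterior mean of the complete-data score. By (a), $\phi_{1i}$ is within $O(\omega|S_i|)$ of the posterior of $z_i$ given $w^0$. Hence
$$|\partial\ell(\eta,w^0)|\le C\omega\sum_i|S_i|^2=O_P(\omega m_1d)=o_P(m_1d^2),\tag{18}$$
because $\omega/d=\omega m_1p/\lambda\to0$.

We now compute this derivative directly. The path preserves every $\mu_l$, so rows with one observation contribute zero. By (F2) and Chebyshev's inequality, rows with at least three observations contribute at most $Cm_1d^3+o_P(m_1d^2)$ in absolute value.

For rows with two observations, code labels and responses as $\pm1$. Let $X$ be the product of the two responses and their two labels in $w^0$, and put $a=0.16$. Along the path through $\eta^*$, such a row has likelihood $(1+x^2aX)/4$. Its contribution at $\eta^*$ is therefore
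$$\frac{2aX}{1+aX}=\frac{2a(X-a)}{1-a^2}.$$
Here $\mathbb EX=a(1-2\epsilon_0)^2+o(1)$, and the number of these rows is of order $m_1d^2\to\infty$. With high probability their total at $\eta^*$ is at most $-c\epsilon_0m_1d^2$. Moving from $\eta^*$ to $\eta$ changes this total by at most $C\|\eta-\eta^*\|m_1d^2$. Comparison with (18) gives
$$c\epsilon_0\le C\|\eta-\eta^*\|+Cd+o_P(1).$$

Choosing $d_0$ small relative to $\epsilon_0$ bounds $\|\eta-\eta^*\|$ away from zero. In this model, swapping the column classes has the same effect as swapping the row classes, so the bound covers all relabellings. ∎
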